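# Correlated Sources Over Interference Channels: Operational Separation Is Optimal for Linear Deterministic Channels and Within One Bit for Scalar Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of two arbitrarily correlated discrete memoryless sources over a two-user interference channel with nonzero direct links is considered. The receivers may have arbitrarily correlated side information. An eight-dimensional region is identified that depends only on the distribution of the sources and the side information. For every linear deterministic channel, a source-channel rate is achievable if and only if a vector of channel ranks, scaled by that rate, lies in this region. For every real scalar Gaussian channel, the same region gives necessary conditions and sufficient conditions that differ by at most one bit per channel use. Neither result restricts the strength of the interference. The one-bit result extends to two transmitters and any number of receivers, each of which wants one or both sources.

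The region has a multi-letter definition. It is shown to be single-letter under two Markov conditions, which hold for every source pair when the side information is absent, is common to the receivers, or consists of independently corrupted observations of the interfering sources. For sufficiently weak interference, single-letter conditions are obtained for arbitrary side information. These are exact for the deterministic shift model and within 3/2 bits for the Gaussian channel.

## I. Introduction

Over a point-to-point link, reliable transmission of a source is decided by two numbers, an entropy and a capacity. This rule fails in networks [2], and Gündüz, Erkip, Goldsmith and Poor [1] asked what can take its place. Their four questions concern the optimal *source-channel rate*, the least number of channel uses per source sample that permits lossless transmission. In paraphrase:

1. Does this rate have a computable characterization?
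2. Can it be attained by independently designed source and channel codes?
3. Does it follow from comparing the usual source coding region with the capacity region?
4. If not, does it follow from comparing two other finite-dimensional regions, one for the sources and one for the channel?

In the terminology of [1], [3], a positive answer to the third question is *informational separation*. A positive answer to the second and fourth is *operational separation*, in which the channel decoder may pass a list to the source decoder.

In every case solved in [1], nothing is lost when each receiver decodes both sources. In particular, the interference channel (IC) is solved there only under strong interference conditions, for sources that are independent or are independent given common side information. In general, however, a receiver hears a signal that it cannot fully decode. When the sources are correlated, that signal is both interference and information about the desired source. This paper determines the balance between these two roles.

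As an illustration, consider the deterministic shift model, in which receiver $k$ hears the top $n_{ki}$ bits of transmitter $i$. Let $n_{11},n_{22}>0$, and suppose there is no side information. For every finite-alphabet source pair, we show that rate $b$ is achievable if and only if, for some $p(q)p(a_1|s_1,q)p(a_2|s_2,q)$,

$$
\begin{aligned}
H(S_1)+I(S_2;A_2|S_1,Q)&\le b\max\{n_{11},n_{12}\},\\
H(S_1|A_1,Q)+I(S_2;A_2|S_1,Q)&\le b\max\{n_{11}-n_{21},n_{12}\},\\
H(S_1|A_2,Q)&\le b\,n_{11},\\
H(S_1|A_1,A_2,Q)&\le b\,(n_{11}-n_{21})^+,
\end{aligned}\tag{1}
$$

and the same four inequalities hold with the users exchanged.

Our contributions are listed below. All concern lossless transmission of two discrete memoryless sources over networks whose desired links have positive capacity.

- For arbitrary sources and side information, operational separation is optimal on every linear deterministic IC (Theorem 7.1). For independent sources it is also optimal on every injective deterministic IC (Theorem 7.2).
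- For arbitrary sources and side information, operational separation is within one bit per channel use of optimal on every real scalar Gaussian IC. The same constant holds for two transmitters and any number of receivers (Theorem 8.1).
- The source region in these results is single-letter under two Markov conditions on the side information (Theorem 5.2). These conditions do not restrict the correlation between the sources, and they cover both IC source models of [1].
- For sufficiently weak interference we obtain single-letter conditions with arbitrary side information (Theorem 9.1 and Corollary 9.2). They show that sources with equal entropies can require different rates, even to first order at high signal-to-noise ratio.

Thus, for linear deterministic ICs, questions 2 and 4 have positive answers, question 3 has a negative answer, and question 1 has a single-letter answer under the Markov conditions. For Gaussian ICs the positive answers hold to within one bit. With unrestricted side information and unrestricted interference, our source region remains multi-letter.

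Section II reviews prior work, and Sections III and IV give the tools and the model. Section V studies the source region, and Section VI proves bounds for general channels. Sections VII–IX treat deterministic channels, Gaussian channels and weak interference. The conclusions and two appendices follow.

## II. Prior Work

Sufficient conditions for sending correlated sources over an IC were given by Salehi and Kurtas [4], by Liu and Chen [5], and by Padakandla [6]. Yassaee and Aref [8] proved that operational separation is optimal for multicasting correlated sources over linear deterministic networks, where every destination wants all the sources.

The closest work is that of Liu, Gündüz, Goldsmith and Poor [7]. They consider independent sources, with side information at each receiver about the interfering source. They propose that both receivers decode a quantized version of each source, and they prove a matching converse for a class of Z-channels with deterministic side information. Our coding scheme extends their idea, which builds on [3] and [9], to correlated sources and several layers. The main new results here are the converse and the characterization of the source region. We know of no earlier exact or constant-gap characterization that covers arbitrarily correlated sources and all interference strengths.

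For independent messages, El Gamal and Costa [10] found the capacity region of injective deterministic ICs. Etkin, Tse and Wang [11] found that of the Gaussian IC to within half a bit per real dimension; see also [13]. Supplying a receiver with an independent copy of an interfering signal is the method of Telatar and Tse [12], extended to compound ICs in [14]. Sources made of a common message and two independent private messages are treated in [15] for deterministic channels and in [16] for Gaussian channels.

The conditioning in the proof of Theorem 5.2 is a device from interactive source coding, going back to Kaspi [17]. The proof of Theorem 9.1 uses the telescoping identity of Csiszár and Körner [18], and the tradeoff found there is closely related to secure source coding [19].

## III. Preliminaries

### A. Notation

Logarithms are to base 2, and inequalities between vectors are coordinatewise. We write $F^r=(F_1,\dots,F_r)$ and $F_{t+1}^r=(F_{t+1},\dots,F_r)$. The pairs $(S_1,S_2)$ and $(X_1,X_2)$ are abbreviated to $S$ and $X$.

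A *layered variable* $F$ of depth $L$ is a sequence $F(0),\dots,F(L)$ in which $F(0)$ is constant and each $F(j-1)$ is a function of $F(j)$. For two layered variables $F_1,F_2$ and a pair $c=(c_1,c_2)$, we write $F(c)=(F_1(c_1),F_2(c_2))$.

### B. Two Source Coding Results

Let $(F,F')$ be finite random variables.

The *strong functional representation lemma* [20] states that their joint law can be realized with $F'$ a function of $(F,\Omega)$, where $\Omega$ is independent of $F$ and

$$H(F'|\Omega)\le I(F;F')+\log(I(F;F')+1)+4.\tag{2}$$

The *Slepian–Wolf theorem* [21] states that, for i.i.d. copies and any $\eta>0$, there is a function of $F^r$ of length $\lceil r(H(F|F')+\eta)\rceil$ bits from which, together with $F'^r$, the sequence $F^r$ can be recovered with vanishing error probability.

## IV. System Model

There are two transmitters and $K$ receivers. The tuples $(S_1,S_2,W_1,\dots,W_K)$ are i.i.d. over time, with an arbitrary distribution on a finite alphabet. Transmitter $i$ maps $S_i^m$ to $X_i^n$. The channel is memoryless, and its alphabets are finite except in the Gaussian model of Section VIII.

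Receiver $k$ observes $(Y_k^n,W_k^m)$ and must recover $S_i^m$ for each $i$ in a nonempty set $D_k\subseteq\{1,2\}$. Let $P_e$ be the probability that some receiver fails. The IC is the case $K=2$, $D_1=\{1\}$, $D_2=\{2\}$.

We assume throughout that the desired links are present. That is, whenever $i\in D_k$, the channel from $X_i$ to $Y_k$ has positive capacity for some fixed input of the other transmitter.

**Definition 4.1.** A rate $b>0$ is *achievable* if there is a sequence of codes with $m\to\infty$, $\limsup n/m\le b$ and $P_e\to0$. The infimum of the achievable rates is $b^*$.

A *layering* consists of a depth $L$ and, for each receiver, a pair $\ell_k=(\ell_{k1},\ell_{k2})\in\{0,\dots,L\}^2$ such that $\ell_{ki}=L$ exactly when $i\in D_k$. Receiver $k$ will process $\ell_{ki}$ layers of transmitter $i$. Our vectors are indexed by

$$\mathcal C=\{(k,c):\ 0\le c\le\ell_k,\ \ c_i<L\text{ for some }i\in D_k\},\qquad d=|\mathcal C|.$$

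For the IC we always take $L=2$, $\ell_1=(2,1)$ and $\ell_2=(1,2)$. Then $c$ ranges over $\{0,1\}^2$ for each receiver, and $d=8$.

## V. The Source Region

**Definition 5.1.** An *$r$-letter description* consists of a finite variable $Q$, independent of the sources and the side information, and finite layered variables $U_1,U_2$ generated according to $p(u_1|s_1^r,q)p(u_2|s_2^r,q)$, such that $(U_i(L),Q)$ determines $S_i^r$. Its *source vector* $\boldsymbol\sigma\in\mathbb R^{\mathcal C}$ is given by

$$r\sigma_{k,c}=H(S^r|U(c),W_k^r,Q)-H(S^r|U(\ell_k),W_k^r,Q).\tag{3}$$

Let $\mathcal R_r$ be the set of vectors that dominate the source vector of some $r$-letter description. The *source region* $\mathcal R$ is the closure of $\bigcup_r\mathcal R_r$.

Given $(S_1^r,Q)$, the variable $U_1$ is independent of all the others. Hence, if $1\in D_k$,

$$r\sigma_{k,c}=H(S_1^r|U(c),W_k^r,Q)+e(c_2)-e(\ell_{k2}),\tag{4}$$

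where $e(j)=H(S_2^r|U_2(j),S_1^r,W_k^r,Q)$. For the IC with $r=1$, writing $A_i=U_i(1)$, this gives

$$
\begin{aligned}
\sigma_{1,(0,0)}&=H(S_1|W_1)+I(S_2;A_2|S_1,W_1,Q),\\
\sigma_{1,(1,0)}&=H(S_1|A_1,W_1,Q)+I(S_2;A_2|S_1,W_1,Q),\\
\sigma_{1,(0,1)}&=H(S_1|A_2,W_1,Q),\\
\sigma_{1,(1,1)}&=H(S_1|A_1,A_2,W_1,Q).
\end{aligned}\tag{5}
$$

The coordinates of receiver 2 are symmetric.

Call a description *deterministic* if $Q$ is constant and each $U_i$ is a function of $S_i^r$. The converse will produce random descriptions, whereas the coding scheme uses deterministic ones. The following lemma connects them.

**Lemma 5.1.** The region $\mathcal R$ is unchanged if only deterministic descriptions are allowed.

*Proof.* See Appendix A. ∎

**Theorem 5.2.** Suppose there are finite variables $\tilde W_1,\tilde W_2$, drawn i.i.d. jointly with the sources, such that

$$S_1-(S_2,\tilde W_2)-\tilde W_1\quad\text{and}\quad S_2-(S_1,\tilde W_1)-\tilde W_2\tag{6}$$

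are Markov chains, and such that each receiver $k$ has $W_k=\tilde W_i$ for some $i\in D_k$. Then $\mathcal R=\mathcal R_1$. It suffices that $Q$ take $d+1$ values and that $U_i(j)$ take $(|\mathcal S_i|+d)^j$ values.

For the IC, the hypothesis is simply (6) with $\tilde W_i=W_i$. It holds for every source pair if there is no side information, if $W_1=W_2$, or if the joint law is $p(s_1,s_2)p(w_1|s_2)p(w_2|s_1)$.

*Proof.* Fix an $r$-letter description. Everything below is conditioned on $Q$, which we suppress. Put

$$V_i=(S_i,\tilde W_i),\qquad Q_t=(V_1^{t-1},V_{2,t+1}^r).$$

The variable $Q_t$ is independent of the $t$-th sample. Given $Q_t$, the unknown inputs to $U_1$ are $S_{1,t}$ and $S_{1,t+1}^r$, and the unknown inputs to $U_2$ are $S_{2,t}$ and $S_2^{t-1}$. Moreover, $S_2^{t-1}$, the $t$-th sample and $S_{1,t+1}^r$ are mutually independent given $Q_t$.

Averaging over the first and third of these shows that the law of $(U_1,U_2)$, given $Q_t$ and the $t$-th sample, has the form

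$$p(u_1|s_{1,t},q_t)\,p(u_2|s_{2,t},q_t).$$

Thus $U_1,U_2$, with time-sharing variable $(Q,Q_t)$, form a one-letter description of the $t$-th sample. Let $\boldsymbol\sigma^{(t)}$ be its source vector. We show that $r\boldsymbol\sigma\ge\sum_t\boldsymbol\sigma^{(t)}$.

Take a receiver with $1\in D_k$ and $W_k=\tilde W_1$. For every $j$,

$$
e(j)=\sum_tH(S_{2,t}|U_2(j),V_1^r,S_{2,t+1}^r)=\sum_tH(S_{2,t}|U_2(j),V_{1,t},Q_t).\tag{7}
$$

To see the second equality, condition on $S_{2,t+1}^r$. The pair $(V_{1,t+1}^r,V_{2,t+1}^r)$ is then independent of $U_2$ and the first $t$ samples jointly. Hence both summands equal $H(S_{2,t}|U_2(j),V_1^t,S_{2,t+1}^r)$.

For the first term of (4),

$$
\begin{aligned}
H(S_1^r|U(c),\tilde W_1^r)
&=\sum_tH(S_{1,t}|U(c),V_1^{t-1},\tilde W_{1,t},\tilde W_{1,t+1}^r)\\
&\ge\sum_tH(S_{1,t}|U(c),Q_t,\tilde W_{1,t},\tilde W_{1,t+1}^r)\\
&=\sum_tH(S_{1,t}|U(c),Q_t,\tilde W_{1,t}).
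\end{aligned}\tag{8}
$$

The last step uses (6). Given $V_{2,t+1}^r$, the sequence $\tilde W_{1,t+1}^r$ is independent of $S_{1,t+1}^r$. It is therefore independent of $S^r$, $U_1$, $U_2$ and the first $t$ samples jointly.

Substituting (7) and (8) into (4) gives $r\sigma_{k,c}\ge\sum_t\sigma^{(t)}_{k,c}$. A receiver with $2\in D_k$ and $W_k=\tilde W_2$ is handled by exchanging the users and reversing time, which leaves $Q_t$ unchanged. So the same one-letter descriptions serve all receivers.

The variable $Q$ makes $\mathcal R_1$ convex, and hence $\mathcal R_r\subseteq\mathcal R_1$. Appendix B proves the cardinality bounds and shows that $\mathcal R_1$ is closed. ∎

**Remark 5.1.** Some hypothesis is needed in Theorem 5.2. In the IC, let $S_2$ and $W_2$ be constant, and let $(S_1,W_1)$ be dependent with full support. A one-letter description with $\sigma_{1,(1,1)}=0$ must reveal $S_1$, so it has $\sigma_{2,(0,0)}=H(S_1)$. A Slepian–Wolf index approaches $\sigma_{1,(1,1)}=0$ with $\sigma_{2,(0,0)}=H(S_1|W_1)$.

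## VI. General Networks With Two Transmitters

An *input distribution* consists of a finite variable $Q'$ and layered variables $T_1,T_2$ that are independent given $Q'$, with $X_i$ a function of $T_i(L)$. In the Gaussian model we also require $\mathbb EX_i^2\le1$. Its *channel vector* $\mathbf I$ is

$$I_{k,c}=I(T(\ell_k);Y_k|T(c),Q').$$

This vector does not involve the sources.

**Theorem 6.1.** Rate $b$ is achievable if $b\mathbf I\in\mathcal R$ for some input distribution.

*Proof.* We first obtain strict inequalities. For each $k$ and $i\in D_k$, consider an input distribution in which $T_i(L-1)$ and all variables of the other transmitter are constant, and $I(X_i;Y_k)>0$. In the Gaussian model, choose it with both powers below one. Time sharing among these distributions gives a channel vector $\mathbf I^0$ whose coordinates are all positive.

Mix this distribution, with weight $\epsilon$, into the given one. The resulting vector $\mathbf I'$ and the rate $b'=b/(1-\epsilon)$ satisfy $b'\mathbf I'>b\mathbf I$ in every coordinate. By Lemma 5.1, some deterministic $r$-letter description has $\boldsymbol\sigma<b'\mathbf I'$. For this description,

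$$r\sigma_{k,c}=H(U(\ell_k)|U(c),W_k^r).$$

Let $m$ be a multiple of $r$, and let $n=\lfloor b'm\rfloor$. Apply the description to successive $r$-blocks, and write $\mathbf U_i(j)$ for the resulting sequences. Their possible values, for $j=0,\dots,L$, form a tree.

*Code generation:* Draw an i.i.d. time-sharing sequence $\mathbf q'$ of length $n$. For each node at level $j\ge1$ of tree $i$, independently draw a length-$n$ word from $p(t_i(j)|t_i(j-1),q')$, letter by letter, given the word of its parent.

*Encoders:* Transmitter $i$ sends the input sequence determined by the word at the node $\mathbf U_i(L)$.

*Decoders:* A candidate at receiver $k$ is a possible value $\hat{\mathbf u}$ of $\mathbf U(\ell_k)$. Write $\hat{\mathbf u}(c)$ for its ancestors at levels $c$, and $\hat{\mathbf t}(c)$ for their words. The channel decoder lists the candidates for which

$$\frac{p(y_k^n|\hat{\mathbf t}(\ell_k),\mathbf q')}{p(y_k^n|\hat{\mathbf t}(c),\mathbf q')}\ge2^{n(I'_{k,c}-\eta)}\quad\text{for all }(k,c)\in\mathcal C.\tag{9}$$

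The source decoder selects a listed candidate for which

$$p(\hat{\mathbf u}|\hat{\mathbf u}(c),w_k^m)\ge2^{-m(\sigma_{k,c}+\eta)}\quad\text{for all }(k,c)\in\mathcal C,\tag{10}$$

and outputs the desired sources that this candidate determines.

*Probability of error:* By the law of large numbers, the true candidate passes both tests with probability tending to one.

For any other candidate, let $c_i\le\ell_{ki}$ be the last level at which it agrees with the truth in tree $i$. If it gives a wrong desired source, then $(k,c)\in\mathcal C$. For each such $c$, at most $2^{m(\sigma_{k,c}+\eta)}$ candidates pass (10), since their conditional probabilities sum to at most one.

Given the sources, $\mathbf q'$ and the true words at levels $c$, the remaining words of such a candidate are independent of $Y_k^n$. They have the memoryless law $p(t(\ell_k)|t(c),q')$. The ratio in (9) therefore has mean at most one. By Markov's inequality and the union bound, the probability that some receiver has a wrong candidate passing both tests is at most

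$$\sum_{(k,c)\in\mathcal C}2^{m(\sigma_{k,c}+\eta)-n(I'_{k,c}-\eta)}.$$

This vanishes for small $\eta$.

In the Gaussian model, replace any input word of energy greater than $n$ by zero. The mixed distribution has powers below one, so this affects the transmitted words with vanishing probability. Thus $b'$ is achievable. Letting $\epsilon\to0$ along a diagonal sequence of codes shows that $b$ is achievable. ∎

For the converse we use auxiliary channels that imitate the interfering links. A *view* of transmitter $i$ is a channel from $X_i$ to a layered variable $T_i$, with finite or Euclidean alphabets, such that $T_i(L)=(T_i(L-1),X_i)$.

A pair of views is *admissible* if each receiver with $D_k=\{1\}$ has a possibly randomized map $\phi_k$ with the following property. For all inputs $(x_1,x_2)$, the variable $\phi_k(x_1,Y_k)$ has the law of $T_2(\ell_{k2})$ given $x_2$. The symmetric property is required when $D_k=\{2\}$.

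**Theorem 6.2.** Fix admissible views and a sequence of codes with $m\to\infty$ and $P_e\to0$. Pass the codewords through the views memorylessly, independently of each other and of the channel. Then, for some $\epsilon_m\to0$,

$$\left(\frac1m\sum_{t=1}^nI(X_t;Y_{k,t}|T_t(c))+\epsilon_m\right)_{(k,c)\in\mathcal C}\in\mathcal R,\tag{11}$$

where $X_t$ and $T_t(c)$ denote the input pair and the view outputs at time $t$.

*Proof.* We regard the outputs of the views as descriptions of the sources. Let $U_i(j)$ be the sequence of outputs at level $j<L$, and let $U_i(L)=(U_i(L-1),S_i^m)$. Define $\boldsymbol\sigma$ by (3), with $r=m$ and constant $Q$.

For finite views, $\boldsymbol\sigma\in\mathcal R_m$. For Euclidean views, quantize every layer, retaining in each layer the quantizations of the earlier ones. The entropies in (3) are conditional entropies of a finite variable, so they converge as the quantizers are refined. In both cases $\boldsymbol\sigma\in\mathcal R$.

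Put $m\epsilon_m=1+mP_e\log(|\mathcal S_1||\mathcal S_2|)$. We claim that

$$H(S^m|Y_k^n,W_k^m)\le H(S^m|U(\ell_k),W_k^m)+m\epsilon_m.\tag{12}$$

If $D_k=\{1,2\}$, this is Fano's inequality. Suppose $D_k=\{1\}$. Applying $\phi_k$ letter by letter produces, from $(S_1^m,Y_k^n)$, a sequence whose joint law with $(S^m,W_k^m)$ is that of $U_2(\ell_{k2})$. Fano's inequality and data processing give

$$
\begin{aligned}
H(S^m|Y_k^n,W_k^m)&\le m\epsilon_m+H(S_2^m|S_1^m,Y_k^n,W_k^m)\\
&\le m\epsilon_m+H(S_2^m|S_1^m,U_2(\ell_{k2}),W_k^m)\\
&=m\epsilon_m+H(S^m|U(\ell_k),W_k^m).
\end{aligned}
$$

The case $D_k=\{2\}$ is symmetric. Using (12),

$$
\begin{aligned}
m(\sigma_{k,c}-\epsilon_m)
&\le H(S^m|U(c),W_k^m)-H(S^m|Y_k^n,W_k^m)\\
&\le I(S^m;Y_k^n|U(c),W_k^m)\\
&\le\sum_tI(X_t,S^m,U(c),W_k^m,Y_k^{t-1};Y_{k,t}|T_t(c))\\
&=\sum_tI(X_t;Y_{k,t}|T_t(c)).
\end{aligned}
$$

The second line holds because conditioning reduces entropy. The third uses the chain rule and the fact that $T_t(c)$ is a function of $U(c)$. The last holds because, given $X_t$, the output $Y_{k,t}$ is independent of the other variables shown.

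The region $\mathcal R$ contains every vector that dominates one of its points, so (11) follows. ∎

## VII. Deterministic Channels With Correlated Sources

In a *linear deterministic network*, the alphabets are vector spaces over a finite field, and

$$Y_k=G_{k1}X_1+G_{k2}X_2.$$

Call the network *nested* if, for each $i$, the kernels of the interfering maps $G_{ki}$, $i\notin D_k$, are totally ordered by inclusion. Every two-user linear deterministic IC is nested.

For a nested network, choose a layering and subspaces

$$\mathcal X_i=\mathcal N_i(0)\supseteq\dots\supseteq\mathcal N_i(L)=\{0\}$$

such that $\mathcal N_i(\ell_{ki})=\ker G_{ki}$ whenever $i\notin D_k$. Define the rank vector, measured in bits, by

$$C^{\mathrm L}_{k,c}=\log\big|G_{k1}\mathcal N_1(c_1)+G_{k2}\mathcal N_2(c_2)\big|.$$

**Theorem 7.1.** Consider arbitrarily correlated sources and side information over a linear deterministic IC or, more generally, a nested linear deterministic network. Rate $b$ is achievable if and only if $b\mathbf C^{\mathrm L}\in\mathcal R$.

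*Proof.* Let $T_i(j)$ be the coset $X_i+\mathcal N_i(j)$. Given $T(c)$, the output $Y_k$ lies in one coset of $G_{k1}\mathcal N_1(c_1)+G_{k2}\mathcal N_2(c_2)$. Hence every joint input law satisfies

$$H(Y_k|T(c))\le C^{\mathrm L}_{k,c},\tag{13}$$

with equality for independent uniform inputs. The output $Y_k$ is a function of $T(\ell_k)$, so these inputs give $\mathbf I=\mathbf C^{\mathrm L}$. Theorem 6.1 proves the direct part.

For the converse, the same cosets are admissible views. Indeed, if $D_k=\{1\}$, then $Y_k-G_{k1}X_1=G_{k2}X_2$ determines $T_2(\ell_{k2})$. By (11) and (13),

$$\frac nm\mathbf C^{\mathrm L}+\epsilon_m\mathbf 1\in\mathcal R.$$

Since $\mathcal R$ is closed and $\limsup n/m\le b$, we obtain $b\mathbf C^{\mathrm L}\in\mathcal R$. ∎

In the *shift model* [13], [22], the inputs are binary vectors, and $G_{ki}$ moves the top $n_{ki}$ bits to the bottom $n_{ki}$ positions and discards the rest. For the IC, the coordinates of receiver 1, in the order of (5), are

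$$\big(\max\{n_{11},n_{12}\},\ \ \max\{n_{11}-n_{21},n_{12}\},\ \ n_{11},\ \ (n_{11}-n_{21})^+\big).\tag{14}$$

Theorems 5.2 and 7.1 now give (1).

For independent sources, linearity is unnecessary. An IC is *injective deterministic* [10] if

$$Y_1=y_1(X_1,\tau_2(X_2)),\qquad Y_2=y_2(X_2,\tau_1(X_1)),$$

where each $y_k$ is one-to-one in its second argument when the first is fixed. Put $T_i(1)=\tau_i(X_i)$.

**Theorem 7.2.** Consider independent sources, with arbitrary side information, over an injective deterministic IC. Rate $b$ is achievable if and only if

$$\big(b\,H(Y_k|T(c),Q')\big)_{(k,c)\in\mathcal C}\in\mathcal R$$

for some $p(q')p(x_1|q')p(x_2|q')$ with $|\mathcal Q'|\le9$.

*Proof.* The output $Y_k$ is a function of $T(\ell_k)$, so the direct part follows from Theorem 6.1.

Injectivity makes the views admissible. The inputs at each time are independent because the sources are. Thus the time averages of the vectors $(H(Y_{k,t}|T_t(c)))_{k,c}$ lie in the convex hull of the vectors generated by product input laws. This hull is compact. Passing to a convergent subsequence in (11) proves the converse, and Carathéodory's theorem bounds $|\mathcal Q'|$. ∎

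With Theorem 5.2, this gives a single-letter solution on these channels for the independent-source model of [1, Sec. VII] and [7, Sec. IV]. Neither strong interference nor deterministic side information is required.

## VIII. Gaussian Channels With Correlated Sources

Consider the real scalar network

$$Y_k=h_{k1}X_1+h_{k2}X_2+Z_k,\qquad Z_k\sim\mathcal N(0,1),\qquad\frac1n\sum_t\mathbb EX_{i,t}^2\le1.$$

Choose a layering and numbers $0\le\gamma_{i,1}\le\dots\le\gamma_{i,L-1}$ such that $\gamma_{i,\ell_{ki}}=|h_{ki}|$ whenever $i\notin D_k$. For the IC, $\gamma_{1,1}=|h_{21}|$ and $\gamma_{2,1}=|h_{12}|$. With more receivers, the layering depends on the channel only through the order of the interfering gains.

Put $v_i(0)=1$, $v_i(L)=0$, and $v_i(j)=1/(1+\gamma_{i,j}^2)$ for $0<j<L$. Define

$$N_k(c)=1+h_{k1}^2v_1(c_1)+h_{k2}^2v_2(c_2),\qquad C^{\mathrm G}_{k,c}=\frac12\log\frac{N_k(c)}{N_k(\ell_k)}.$$

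Each receiver has at most one interferer, whose contribution to $N_k(\ell_k)$ is $h_{ki}^2/(1+h_{ki}^2)$. Therefore

$$1\le N_k(\ell_k)\le2.\tag{15}$$

**Theorem 8.1.** Consider arbitrarily correlated sources and side information over this network, with any number of receivers. Rate $b$ is achievable if $b\mathbf C^{\mathrm G}\in\mathcal R$.

Conversely, if $b$ is achievable, then $b(\mathbf C^{\mathrm G}+\mathbf 1)\in\mathcal R$. For independent sources, $\mathbf 1$ can be replaced by $\frac12\mathbf 1$.

*Proof.* Let $O_{i,j}=\gamma_{i,j}X_i+Z'_{i,j}$, $0<j<L$, be the outputs of a physically degraded Gaussian channel with unit noise variances. Explicitly, $O_{i,j-1}$ equals $\theta O_{i,j}$ plus independent Gaussian noise of variance $1-\theta^2$, where $\theta=\gamma_{i,j-1}/\gamma_{i,j}$ and $0/0=0$. Set

$$T_i(j)=(O_{i,1},\dots,O_{i,j}),\qquad T_i(L)=(T_i(L-1),X_i).$$

For the direct part, use independent standard Gaussian inputs. The conditional variance of $X_i$ given $T_i(j)$ is $v_i(j)$, so that of $Y_k$ given $T(c)$ is $N_k(c)$. Thus $\mathbf I=\mathbf C^{\mathrm G}$, and Theorem 6.1 applies.

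For the converse, use the same channels as views. If $D_k=\{1\}$, then, up to sign, $Y_k-h_{k1}X_1$ has the conditional law of $O_{2,\ell_{k2}}$. The earlier layers can be simulated from it. Hence the views are admissible.

Fix a code and a pair $c$. Estimate $X_{i,t}$ from $T_t(c)$ by $0$ if $c_i=0$, by $X_{i,t}$ itself if $c_i=L$, and otherwise by $\gamma_{i,c_i}v_i(c_i)$ times the level-$c_i$ output at time $t$. Let $\Delta_{i,t}$ be the error. In the last case,

$$\Delta_{i,t}=v_i(c_i)\,(X_{i,t}-\gamma_{i,c_i}Z'),$$

where $Z'$ is standard Gaussian and independent of the inputs. In all three cases, the power constraint gives $\frac1n\sum_t\mathbb E\Delta_{i,t}^2\le v_i(c_i)$.

The Gaussian law maximizes entropy for a given variance, so

$$I(X_t;Y_{k,t}|T_t(c))\le\frac12\log\big(1+\operatorname{Var}(h_{k1}\Delta_{1,t}+h_{k2}\Delta_{2,t})\big).$$

Whatever the dependence between the inputs, this variance is at most $2\sum_ih_{ki}^2\mathbb E\Delta_{i,t}^2$. Jensen's inequality and (15) yield

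$$\frac1n\sum_tI(X_t;Y_{k,t}|T_t(c))\le\frac12\log(2N_k(c)-1)\le C^{\mathrm G}_{k,c}+1.\tag{16}$$

If the sources are independent, so are the two errors. The factor 2 then disappears, and the bound becomes $\frac12\log N_k(c)\le C^{\mathrm G}_{k,c}+\frac12$. Theorem 6.2 completes the proof. ∎

**Remark 8.1.** The gap has an operational meaning. Let each transmitter also send one noiseless bit per channel use to the receivers that want its source. Placing an independent uniform bit in layer $L$ raises every coordinate of the channel vector by at least one, and the proof of Theorem 6.1 is unchanged. With these links, operational separation achieves every rate that any joint code achieves on the original network.

**Corollary 8.2.** In the Gaussian IC, let $h_{ki}^2=P^{n_{ki}}$, with real exponents $n_{ki}\ge0$ and $n_{11},n_{22}>0$. Define $\mathbf C^{\mathrm L}$ by (14) and its counterpart for receiver 2. Then

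$$\lim_{P\to\infty}\frac{b^*}{2}\log P=\beta^*:=\inf\{\beta>0:\ \beta\mathbf C^{\mathrm L}\in\mathcal R\}.$$

*Proof.* We have $\mathbf C^{\mathrm G}=\frac12\mathbf C^{\mathrm L}\log P+O(1)$ and $\mathbf C^{\mathrm G}\ge0$. Suppose $\beta\mathbf C^{\mathrm L}\in\mathcal R$ and $\beta'>\beta$. For large $P$, the rate $b=2\beta'/\log P$ satisfies $b\mathbf C^{\mathrm G}\ge\beta\mathbf C^{\mathrm L}$, so it is achievable.

Conversely, suppose $b=2\beta/\log P$ is achievable for arbitrarily large $P$. The points $b(\mathbf C^{\mathrm G}+\mathbf 1)$ of the closed set $\mathcal R$ then converge to $\beta\mathbf C^{\mathrm L}$. ∎

## IX. Weak Interference With Arbitrary Side Information

We now consider the IC without the Markov conditions (6). Throughout, $(k,j)$ is $(1,2)$ or $(2,1)$. For $g\ge0$, define

$$\Gamma_k(g)=\max_{p(a|s_k):\ I(A;S_k|W_k)\le g}\big[I(A;S_j,W_j)-I(A;W_k)\big].$$

By Carathéodory's theorem, $|\mathcal S_k|+2$ values of $A$ suffice. The attainable pairs of constraint and objective values form a compact convex set. Hence $\Gamma_k$ is concave, nondecreasing and continuous.

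**Theorem 9.1.** Let the sources and the side information be arbitrary. Let $\boldsymbol\lambda$ be a vector whose $(k,c)$ coordinate is a number $\lambda_k(c_k)$ that does not depend on $c_j$. Then $\boldsymbol\lambda\in\mathcal R$ if and only if there are $g_i\in[0,H(S_i|W_i)]$, $i=1,2$, such that, for both choices of $(k,j)$,

$$H(S_k|W_k)+g_j-\Gamma_j(g_j)\le\min\{\lambda_k(0),\ \lambda_k(1)+g_k\}.\tag{17}$$

*Proof.* For an $r$-letter description, put $A_k=(U_k(1),Q)$, $V_k=(S_k,W_k)$ and

$$rg_k=I(S_k^r;A_k|W_k^r),\qquad r\rho_k=I(S_k^r;A_k|V_j^r).$$

Increasing $c_j$ cannot increase $\sigma_{k,c}$, so only the coordinates with $c_j=0$ matter. By (4), $\boldsymbol\sigma\le\boldsymbol\lambda$ is equivalent to

$$H(S_k|W_k)+\rho_j\le\min\{\lambda_k(0),\ \lambda_k(1)+g_k\}\tag{18}$$

for both choices of $(k,j)$.

For the direct part, fix a target $g\in[0,H(S_1|W_1)]$. Let $A$ attain $\Gamma_1(g)$, and put $g^0=I(A;S_1|W_1)$. Generate $A^r$ memorylessly from $S_1^r$. Take a Slepian–Wolf index of $S_1^r$ for a decoder that knows $(A^r,W_1^r)$, and let $M$ be its first $\lfloor r(g-g^0)\rfloor$ bits. Set $U_1(1)=(A^r,M)$.

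Counting the remaining bits of the index and using Fano's inequality gives

$$H(S_1^r|A^r,M,W_1^r)\le r\big(H(S_1|W_1)-g+\eta\big)+o(r).$$

Hence $g_1\ge g-\eta-o(1)$. Also,

$$\rho_1\le I(A;S_1|V_2)+g-g^0=g-\Gamma_1(g).$$

Do the same at transmitter 2, and let $r\to\infty$ and then $\eta\to0$. By (18), condition (17) implies $\boldsymbol\lambda\in\mathcal R$.

For the converse, take any description and put $\bar A_t=(A_1,W_1^{t-1},V_{2,t+1}^r)$. Given $S_{1,t}$, this variable is independent of the rest of the $t$-th sample. Telescoping the entropies $H(W_1^t,V_{2,t+1}^r|A_1)$ over $t$ gives

$$r(g_1-\rho_1)=I(A_1;V_2^r)-I(A_1;W_1^r)=\sum_t\big[I(\bar A_t;V_{2,t})-I(\bar A_t;W_{1,t})\big].$$

Given $(S_{1,t+1}^r,W_{1,t+1}^r)$, the sequence $V_{2,t+1}^r$ is independent of $A_1$ and the first $t$ samples jointly. Therefore

$$H(S_1^r|A_1,W_1^r)=\sum_tH(S_{1,t}|A_1,W_1^r,S_{1,t+1}^r,V_{2,t+1}^r)\le\sum_tH(S_{1,t}|\bar A_t,W_{1,t}).$$

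Thus $\sum_tI(\bar A_t;S_{1,t}|W_{1,t})\le rg_1$. Since $\Gamma_1$ is concave and nondecreasing, it follows that $\rho_1\ge g_1-\Gamma_1(g_1)$. The same holds for transmitter 2, so (18) implies (17).

Finally, if $\boldsymbol\lambda\in\mathcal R$, then $\boldsymbol\lambda+\eta\mathbf 1$ dominates a source vector for every $\eta>0$. Continuity of the $\Gamma_k$ and compactness of the range of $(g_1,g_2)$ give (17) in the limit. ∎

**Corollary 9.2.** Let the sources and the side information be arbitrary.

1. In the shift model with $n_{12}+n_{21}\le\min\{n_{11},n_{22}\}$, rate $b$ is achievable if and only if (17) can be met with $\lambda_k(0)=bn_{kk}$ and $\lambda_k(1)=b(n_{kk}-n_{jk})$.
2. In the Gaussian IC with $h_{kj}^2(1+h_{jk}^2)\le h_{kk}^2$ for both $(k,j)$, put $x_k(u)=h_{kk}^2v_k(u)$ for $u=0,1$. Condition (17) is sufficient with $\lambda_k(u)=\frac b2\log(1+x_k(u)/2)$, and necessary with $\lambda_k(u)=\frac b2\log(1+4x_k(u))$. These differ by at most $3/2$ bits per channel use.

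*Proof.* The first part follows from (14) and Theorems 7.1 and 9.1.

For the second, $N_k(c)\ge N_k(\ell_k)+x_k(c_k)$, so (15) gives $C^{\mathrm G}_{k,c}\ge\frac12\log(1+x_k(c_k)/2)$. The hypothesis gives $2N_k(c)-1\le1+4x_k(c_k)$. Apply Theorem 8.1 for sufficiency, (11) and (16) for necessity, and then Theorem 9.1. ∎

Without side information, $\Gamma_1$ is the information bottleneck curve [23],

$$\Gamma(g)=\max\{I(A;S_2):\ A-S_1-S_2,\ I(A;S_1)\le g\}.$$

**Corollary 9.3.** Suppose there is no side information, $p(s_1,s_2)=p(s_2,s_1)$, and $H=H(S_1)>0$. In Corollary 8.2, let $n_{11}=n_{22}=1$ and $n_{12}=n_{21}=\alpha\in(0,\frac12]$. Then $\beta^*$ is the unique solution of

$$(1-\alpha)\beta+\Gamma(\alpha\beta)=H.\tag{19}$$

*Proof.* By symmetry and concavity, we may take $g_1=g_2$ in (17). Thus

$$\beta^*=\min_{0\le g\le H}\max\left\{H+g-\Gamma(g),\ \frac{H-\Gamma(g)}{1-\alpha}\right\}.$$

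The first term is nondecreasing, because $\Gamma$ is concave and $0\le\Gamma(g)\le g$. The second is nonincreasing. The first is smaller at $g=0$ and at least as large at $g=H$, so the minimum occurs where they agree. There $g=\alpha\beta^*$, which gives (19). The left side of (19) is strictly increasing in $\beta$. ∎

As $\alpha\to0$, (19) gives

$$\beta^*=H\,[1+(1-s^*)\alpha+o(\alpha)],$$

where $s^*=\sup I(A;S_2)/I(A;S_1)$ is the strong data processing constant of the sources [24]. So $s^*$ is the fraction of the cost of very weak interference that the correlation removes.

As an example, take $\alpha=\frac12$ and compare two source pairs with $H(S_1)=H(S_2)=1$ and $I(S_1;S_2)=\frac12$.

- Let the sources consist of a common component and two private components, all independent and each of entropy $\frac12$. Then $\Gamma(g)=\min\{g,\frac12\}$ and $\beta^*=1$.
- Let the sources be uniform bits that differ with probability $p\approx0.110$, so that the binary entropy is $H_b(p)=\frac12$. By [25], $\Gamma(1-H_b(u))=1-H_b(p+u-2pu)$ for $0\le u\le\frac12$. Solving (19) gives $\beta^*\approx1.283$.

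For either pair, compressing each source to its entropy and using an optimal IC code requires $\beta=2$, the value for independent sources. Decoding both sources at both receivers requires $\beta\ge H(S_1,S_2)=1.5$.

The two pairs have the same Slepian–Wolf region and different optimal rates. Hence no comparison of that region with a channel region can determine the optimal rate, even to within a constant number of bits.

## X. Conclusions

We have identified a source region that governs lossless transmission of two arbitrarily correlated sources in the presence of interference. Comparing it with one explicit channel vector decides achievability on every linear deterministic IC, and does so to within one bit on every real scalar Gaussian network with two transmitters and receivers that want one or both sources. The region is single-letter under the Markov conditions (6). The part of it needed for sufficiently weak interference is single-letter for all side information.

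We have not found a computable form of the whole region for arbitrary side information, and we do not claim that one bit is the smallest possible gap. Networks with three or more transmitters also remain open.

## Appendix A: Proof of Lemma 5.1

Let $\mathcal R^{\mathrm d}$ be the closed region generated by deterministic descriptions. Concatenating descriptions on disjoint blocks averages their source vectors, so $\mathcal R^{\mathrm d}$ is convex. Every source vector is an average over the values of $Q$. It therefore suffices to show that the source vector of a description with constant $Q$ lies in $\mathcal R^{\mathrm d}$.

Take $B$ independent copies of this description, and write the resulting blocks in boldface. For each $i$, each level $j$ and each value of $\mathbf U_i(j-1)$, apply (2) to the conditional law of $(\mathbf S_i,\mathbf U_i(j))$, using a fresh independent seed. Let $\Omega_i$ collect the seeds of transmitter $i$, and put $\Omega=(\Omega_1,\Omega_2)$.

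Generating the layers in order preserves their joint law with the sources and the side information. It also makes $\mathbf U_i$ a function of $(\mathbf S_i,\Omega_i)$. Each mutual information appearing in (2) is at most $Br\log|\mathcal S_i|$. Summing over the layers gives

$$H(\mathbf U_i(j)|\Omega_i)\le I(\mathbf S_i;\mathbf U_i(j))+O(\log B).\tag{20}$$

Fix any pair of levels $c$, and write $F_i=\mathbf U_i(c_i)$ and $F=(F_1,F_2)$. Then

$$
\begin{aligned}
H(F|\Omega)&=H(F_1|\Omega_1)+H(F_2|\Omega_2)-I(F_1;F_2|\Omega),\\
I(\mathbf S;F)&=I(\mathbf S_1;F_1)+I(\mathbf S_2;F_2)-I(F_1;F_2).
\end{aligned}
$$

The seed $\Omega_1$ is independent of $(F_2,\Omega_2)$, and $\Omega_2$ is independent of $(F_1,\Omega_1)$. Hence

$$I(F_1;F_2|\Omega)=I(F_1,\Omega_1;F_2,\Omega_2)\ge I(F_1;F_2).$$

Together with (20), this gives

$$I(\mathbf S;\Omega|F,\mathbf W_k)\le I(\mathbf S,\mathbf W_k;\Omega|F)=H(F|\Omega)-I(\mathbf S;F)=O(\log B).$$

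Conditioning on $\Omega$ therefore changes each entropy in (3) by $O(\log B)$. It changes the source vector by $O(B^{-1}\log B)$.

The conditioned vector is a convex combination of the source vectors of finitely many deterministic descriptions, because $\Omega$ is independent of the sources and the side information. So it lies in $\mathcal R^{\mathrm d}$. Letting $B\to\infty$ proves the lemma. ∎

## Appendix B: Cardinality Bounds for Theorem 5.2

First let $Q$ be constant, and fix $p(u_2|s_2)$. Since $U_1-S_1-(S_2,W_k,U_2)$ is a Markov chain, each entropy in (3) is the expectation of a fixed function of the posterior of $S_1$ at one layer of $U_1$.

The values of these layers form a tree. At any node, associate with each child its posterior of $S_1$, together with the conditional expected contribution of its subtree to the $d$ coordinates of $\boldsymbol\sigma$. These points lie in a space of dimension $|\mathcal S_1|-1+d$. By Carathéodory's theorem, the children can be reweighted so that at most $|\mathcal S_1|+d$ remain and the average is unchanged. This preserves the source distribution and $\boldsymbol\sigma$.

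Apply this reduction from the root downward, and then repeat it for $U_2$. A general one-letter source vector is a convex combination of vectors obtained in this way, so $d+1$ values of $Q$ suffice.

With bounded alphabets, the descriptions form a compact set on which $\boldsymbol\sigma$ is continuous. Thus $\mathcal R_1$ is the sum of a compact set and the nonnegative orthant, and it is closed. ∎
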